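# Worst-case quasiseparable ranks in generalized Lyapunov equations with a dominant Lyapunov term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $AX+XA+\sum_{j=1}^sM_jXM_j^T=C$ with quasiseparable data. The matrix $A$ is symmetric positive definite with condition number at most $\kappa$, and $M_jM_j^T\preceq2\tau_jA$ with $\sum_j\tau_j<1$. Massei, Palitta and Robol proved that the off-diagonal blocks of $X$ have $\epsilon$-rank $O(\log(1/\epsilon))$ when the $M_j$ have low rank.

We show that this estimate does not extend to quasiseparable $M_j$. For fixed $\kappa>1$ and $\tau_j>0$, the largest $\epsilon$-rank over all dimensions has exact order $\epsilon^{-p}$, where $p\in(0,1)$ is determined by an extremal problem for Cauchy matrices. This order is attained with $A$ diagonal, $C=I$, and $M_j$ of quasiseparable rank one. Moreover, $p\to1$ as $\kappa\to\infty$, however small the $\tau_j$ are.

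We also prove an algebraic lower bound, valid with high probability, for a well-conditioned five-point discretization whose reaction coefficient is a random separable checkerboard on the scale of the mesh.

## 1. Introduction

This work concerns generalized Lyapunov equations

$$AX+XA+\sum_{j=1}^sM_jXM_j^T=C,\qquad A,M_j,C\in\mathbb R^{n\times n},\tag{1.1}$$

whose data are *quasiseparable*: the off-diagonal blocks of $A$, $M_j$ and $C$ have rank at most $k_A$, $k_j$ and $k_C$, respectively. We fix $\kappa>1$ and $\tau_1,\dots,\tau_s>0$, and assume that

$$A=A^T\succ0,\qquad \|A\|\,\|A^{-1}\|\le\kappa,\qquad M_jM_j^T\preceq2\tau_jA,\qquad \tau:=\sum_{j=1}^s\tau_j<1.\tag{1.2}$$

Here $\|\cdot\|$ is the spectral norm. Write $\mathcal L(X)=AX+XA$ and $\mathcal M(X)=\sum_jM_jXM_j^T$. We will see that (1.2) bounds the norm of $\mathcal L^{-1}\mathcal M$ by $\tau$, so that $X$ is the sum of a Neumann series.

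Equations of this type occur in bilinear and stochastic control and in the discretization of PDEs [3, 6]. Their solutions are usually dense, and large instances are tractable only if $X$ can be compressed. For $\mathcal M=0$, Massei, Palitta and Robol [8, Section 2.2] showed that the off-diagonal singular values of $X$ decay exponentially. A relative accuracy $\epsilon$ then requires ranks of order at most

$$(2k_A+k_C)\log(4\kappa)\log(4/\epsilon).\tag{1.3}$$

They extended this result to low-rank $M_j$ [8, Corollary 5.1]. For quasiseparable $M_j$, they observed that a short truncation of the Neumann series is again numerically quasiseparable, and proposed it for problems where $\mathcal L^{-1}\mathcal M$ has a small spectral radius. They gave no rank estimate for this case. It is natural to ask whether an analogue of (1.3) holds.

A model problem is the reaction-diffusion equation

$$-\Delta u+\big(2\alpha-4+\theta^2\eta(x)\eta(y)\big)u=1,\qquad \eta(x)\in\{-1,1\},\qquad 0<\theta^2<2\alpha-4,$$

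on $(0,n+1)^2$ with zero boundary values. Centered differences with unit mesh width give

$$AX+XA+MXM=\mathbf 1\mathbf 1^T,\qquad A=\operatorname{trid}(-1,\alpha,-1),\qquad M=\theta\operatorname{diag}(\eta_1,\dots,\eta_n).\tag{1.4}$$

This linear system is positive definite, and its condition number is bounded independently of $n$. The matrix $A$ is tridiagonal Toeplitz, $M$ is diagonal, and the right-hand side has rank one. Nevertheless, we will prove that no estimate like (1.3) holds for (1.4).

The closest earlier results concern the singular values of the whole matrix $X$ when $C$ has low rank. Benner and Breiten [3] treat low-rank $M_j$. Jarlebring, Mele, Palitta and Ringh [6, Theorem 2.4] combine the Neumann series with quadrature, which leads to a rank bound that grows faster than any power of $1/\epsilon$. For positive definite operators, Kressner and Uschmajew [7, Theorem 2] obtain an algebraic rate of approximation in the Frobenius norm, with an exponent that tends to zero as the condition number grows. They remark that exponential decay should not be expected without commutativity. These results are all upper bounds. We are not aware of matching lower bounds in the literature, or of sharp estimates for quasiseparable $M_j$.

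In this paper we determine the worst case under (1.2). Let $\mathcal K$ be the family of Cauchy-like matrices

$$K=\frac1q\big[h(x_i,x_l)\big]_{i,l=1}^q,\qquad h(x,y):=\frac{2\sqrt{xy}}{x+y},\qquad q\ge1,\quad x_i\in[1,\kappa],$$

where repeated points are allowed. Define $p\in(0,1)$ by

$$\Phi(p)\sum_{j=1}^s\tau_j^p=1,\qquad\text{where}\quad \Phi(z):=\sup_{K\in\mathcal K}\operatorname{tr}K^z.\tag{1.5}$$

With $k:=2k_A+k_C+2\sum_jk_j$, we prove that the off-diagonal ranks of $X$ at relative accuracy $\epsilon$ are $O(k\epsilon^{-p})$. For every $k\ge2s+1$ and every small $\epsilon$, this order is attained in some dimension $n$. The constants depend only on $\kappa$ and the $\tau_j$. For fixed $\tau_j$,

$$1-p\sim\frac{\log(1/\tau)}{\log\log\kappa}\qquad(\kappa\to\infty).$$

Thus even a very weak coupling can make the ranks grow almost like $1/\epsilon$.

Section 2 studies the exponent $p$ and proves the upper bound. Section 3 constructs equations that attain it. Section 4 treats (1.4) with random signs, and Section 5 contains some closing comments.

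## 2. Off-diagonal singular values of the solution

### 2.1. Numerical quasiseparability

Singular values are listed in nonincreasing order, and $\operatorname{rk}_\delta(Y)$ is the number of singular values of $Y$ that exceed $\delta$. The off-diagonal blocks of $X$ are the matrices $X(m+1:n,\,1:m)$ and $X(1:m,\,m+1:n)$ for $1\le m<n$. We call the first of these, with $m=\lfloor n/2\rfloor$, the *central block*.

**Definition 2.1.** The quasiseparable rank of $X$ at relative accuracy $\epsilon$ is
$$\operatorname{qs}_\epsilon(X):=\max_Y\operatorname{rk}_{\epsilon\|X\|}(Y),$$
where $Y$ ranges over the off-diagonal blocks of $X$.

Any matrix within distance $\epsilon\|X\|$ of $X$ has an off-diagonal block of rank at least $\operatorname{qs}_\epsilon(X)$. Our lower bounds concern the central block, so they also apply to the hierarchically off-diagonal low-rank (HODLR) format used in [8].

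After rescaling (1.1), we may assume that the spectrum of $A$ lies in $[1,\kappa]$. We set $\nu:=\log(4\kappa)/\pi^2$ and use the following consequence of Zolotarev's theory.

**Theorem 2.2** (Beckermann and Townsend [1, Theorem 2.1 and Section 3]). *Let $A_1,A_2$ be symmetric with spectra in $[1,\kappa]$. If $A_2Z+ZA_1$ has rank at most $k$, then*
$$\sigma_{1+k\ell}(Z)\le4e^{-\ell/\nu}\|Z\|,\qquad \ell\ge1.$$

### 2.2. Cauchy matrices and the decay exponent

The function $h$ is the Gram kernel of the unit vectors $g_x(t)=\sqrt{2x}\,e^{-tx}$ in $L^2(0,\infty)$. Hence every $K\in\mathcal K$ is positive semidefinite with trace one.

**Lemma 2.3.** *For $0<z\le1$ and every integer $m\ge1$,*
$$\Big(\frac{\log\kappa}{2\pi}\Big)^{1-z}\max\Big\{1,\frac2{\pi z}\Big\}\le\Phi(z)\le m^{1-z}+\frac{4\nu}{z}e^{-z(m-1)/\nu}.$$

*Proof.* If $D=\operatorname{diag}(x_i)$, then $DK+KD$ has rank one. Theorem 2.2 gives $\lambda_{1+\ell}(K)\le4e^{-\ell/\nu}$. By concavity, the first $m$ eigenvalues contribute at most $m^{1-z}$ to $\operatorname{tr}K^z$. The others contribute at most $4\int_{m-1}^\infty e^{-zt/\nu}dt$. This proves the upper bound.

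For the lower bound we use Jensen's inequality in the manner of Berezin [4]. Take $x_l=e^{l\Delta}$ for $l=1,\dots,q$, with $\Delta=(\log\kappa)/q$. Then
$$h(x_l,x_{l'})=\operatorname{sech}\frac{(l-l')\Delta}{2}=\int_{\mathbb R}\operatorname{sech}(\pi\xi)\,e^{\mathrm i\xi(l-l')\Delta}\,d\xi.$$
Let $u_1,\dots,u_q$ be orthonormal eigenvectors of $K$, and put $\hat u_i(\xi)=\sum_lu_i(l)e^{\mathrm i\xi l\Delta}$. Each $d\mu_i=\frac{\Delta}{2\pi}|\hat u_i|^2d\xi$ is a probability measure on $J=[-\pi/\Delta,\pi/\Delta]$, and $\sum_i|\hat u_i|^2=q$. Moreover,
$$\lambda_i(K)\ge\frac{2\pi}{\log\kappa}\int_J\operatorname{sech}(\pi\xi)\,d\mu_i.$$
Jensen's inequality and summation over $i$ give
$$\operatorname{tr}K^z\ge\Big(\frac{\log\kappa}{2\pi}\Big)^{1-z}\int_J\operatorname{sech}^z(\pi\xi)\,d\xi.$$
Now let $q\to\infty$. The integrand dominates both $\operatorname{sech}(\pi\xi)$ and $e^{-\pi z|\xi|}$, whose integrals over $\mathbb R$ are $1$ and $2/(\pi z)$. ∎

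On $(0,\infty)$, the function $\Phi$ is finite and is a supremum of nonincreasing convex functions. It is therefore nonincreasing and continuous. Since $\Phi(1)=1$ and $\Phi(z)\to\infty$ as $z\to0$, equation (1.5) has exactly one solution $p\in(0,1)$.

**Corollary 2.4.**

1. *For fixed $\tau_1,\dots,\tau_s$ and $\kappa\to\infty$, we have $1-p\sim\log(1/\tau)/\log\log\kappa$.*
2. *For $s=1$, fixed $\kappa$ and $\tau\to0$, we have $p\sim\log\log(1/\tau)/\log(1/\tau)$.*

*Proof.* By (1.5), $\Phi(p)\le1/\tau$. The lower bound in Lemma 2.3 yields
$$(1-p)\log\frac{\log\kappa}{2\pi}\le\log\frac1\tau.$$
In particular, $p\to1$ and $\Phi(p)\to1/\tau$ as $\kappa\to\infty$. The upper bound with $m=\lceil3\nu\log\nu\rceil+1$ then gives $m^{1-p}\ge1/\tau-o(1)$. Since $\log m\sim\log\log\kappa$, the first claim follows.

For fixed $\kappa$, Lemma 2.3 shows that $z\Phi(z)$ lies between two positive constants on $(0,1]$. When $s=1$ we have $\Phi(p)=\tau^{-p}$. Thus $y=p\log(1/\tau)$ satisfies $y+\log y=\log\log(1/\tau)+O(1)$, which gives the second claim. ∎

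The next lemma connects $\Phi$ with the Neumann series.

**Lemma 2.5.** *Let $A_1,A_2$ be symmetric with spectra in $[1,\kappa]$. Let $\mathcal S(Z)$ denote the solution $S$ of*
$$A_2S+SA_1=2A_2^{1/2}ZA_1^{1/2}.$$
*Then $\|\mathcal S(Z)\|\le\|Z\|$. If $Z$ has rank one, then*
$$\sum_i\sigma_i(\mathcal S(Z))^z\le\Phi(z)\|Z\|^z,\qquad0<z\le1.$$

*Proof.* Put $G_i(t)=(2A_i)^{1/2}e^{-tA_i}$. Then
$$\mathcal S(Z)=\int_0^\infty G_2(t)ZG_1(t)\,dt,\qquad\int_0^\infty G_i(t)^2dt=I.$$
The Cauchy–Schwarz inequality gives $|x^T\mathcal S(Z)y|\le\|Z\|\,\|x\|\,\|y\|$.

Now let $Z=uv^T$ with unit vectors $u,v$. Then $\mathcal S(Z)=UV^*$, where $Uf=\int fG_2u\,dt$ and $Vf=\int fG_1v\,dt$ for $f\in L^2(0,\infty)$. In an eigenbasis of $A_2$, with eigenvalues $x_i$,
$$U^*U=\sum_iu_i^2\,g_{x_i}\otimes g_{x_i}.$$
Suppose that the weights $u_i^2=q_i/q$ are rational. Then the nonzero eigenvalues of $U^*U$ are those of the matrix $K\in\mathcal K$ in which $x_i$ is repeated $q_i$ times. By continuity, $\sum_i\sigma_i(U)^{2z}\le\Phi(z)$ for every unit vector $u$. The same holds for $V$.

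Horn's inequality [5, Theorem 3.3.14] states that $\sum_i\sigma_i(UV^*)^z\le\sum_i\sigma_i(U)^z\sigma_i(V)^z$. A further use of Cauchy–Schwarz completes the proof. ∎

Take $A_1=A_2=A$. The matrices $N_j=(2\tau_jA)^{-1/2}M_j$ are contractions by (1.2), and $\mathcal L^{-1}\mathcal M(Z)=\sum_j\tau_j\mathcal S(N_jZN_j^T)$. This map has norm at most $\tau$. Hence (1.1) has a unique solution, and

$$\|X\|\le\frac{\|\mathcal L^{-1}(C)\|}{1-\tau}.\tag{2.1}$$

### 2.3. The upper bound

We will split the Neumann series into rank-one terms and arrange them in a forest. The counting argument is the one used for the dimension of self-similar sets, and (1.5) is an analogue of Moran's equation [9]. An *antichain* is a set of nodes none of which descends from another.

**Lemma 2.6.** *Consider a forest with finitely many roots, finite branching and positive weights $w$. Suppose that each child has at most $\tau$ times the weight of its parent, and that the sum of $w^p$ over the children of a node is at most the value of $w^p$ at that node. Let $\mu$ be the sum of $w^p$ over the roots. Then:*

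1. *the sum of $w^p$ over any antichain is at most $\mu$;*
2. *for $\delta>0$ and $i\ge0$, at most $\mu\delta^{-p}\tau^{ip}$ nodes have weight in $(\delta\tau^{-i},\delta\tau^{-i-1}]$.*

*Proof.* The first claim follows by induction on the depth for finite antichains, and then holds for all antichains by taking a supremum. The nodes in the second claim form an antichain, and each has $w^p>\delta^p\tau^{-ip}$. ∎

**Theorem 2.7.** *Assume (1.2), let $p$ be given by (1.5), and put $k=2k_A+k_C+2\sum_jk_j$. For every $\epsilon>0$, every off-diagonal block $Y$ of the solution of (1.1) satisfies*
$$\operatorname{rk}_{\epsilon\|Y\|}(Y)\le\frac{6\log(4\kappa)}{p\,(1-\tau^p)}\;k\,\epsilon^{-p}.\tag{2.2}$$
*In particular, the right-hand side bounds $\operatorname{qs}_\epsilon(X)$.*

*Proof.* As in [8], we partition all matrices into $2\times2$ blocks and derive an equation for $Y=X_{21}$. The block $X_{12}$ is treated by exchanging the indices. We may assume $\|Y\|=1$. For $M=M_j$,
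$$(MXM^T)_{21}=M_{22}YM_{11}^T+M_{21}\big(X_{11}M_{11}^T+X_{12}M_{12}^T\big)+M_{22}X_{22}M_{12}^T.$$
The last two terms have rank at most $k_j$ each. The terms $A_{21}X_{11}$ and $X_{22}A_{21}$ have rank at most $k_A$ each. Therefore
$$A_{22}Y+YA_{11}+\sum_j(M_j)_{22}Y(M_j)_{11}^T=R,\qquad\operatorname{rank}R\le k.$$

The spectra of $A_{11}$ and $A_{22}$ lie in $[1,\kappa]$. The matrices $N_{j,i}=(2\tau_jA_{ii})^{-1/2}(M_j)_{ii}$ are contractions, because
$$(M_j)_{ii}(M_j)_{ii}^T\preceq(M_jM_j^T)_{ii}\preceq2\tau_jA_{ii}.$$
With $A_i=A_{ii}$ in Lemma 2.5, the block equation becomes
$$Y+\mathcal T(Y)=Y_0,\qquad\mathcal T(Z):=\sum_j\tau_j\mathcal S(N_{j,2}ZN_{j,1}^T),\qquad A_{22}Y_0+Y_0A_{11}=R.$$
Since $\|\mathcal T\|\le\tau$, we have $\|Y_0\|\le2$. Theorem 2.2 gives
$$\mu:=\sum_i\sigma_i(Y_0)^p\le2k\Big(1+\frac{4\nu}p\Big)\le\frac{3k\log(4\kappa)}p.$$

We now build a forest of rank-one matrices, each weighted by its norm. The roots are the nonzero terms of a singular value decomposition of $Y_0$. The children of a node $E$ are the nonzero terms of singular value decompositions of the $s$ matrices $-\tau_j\mathcal S(N_{j,2}EN_{j,1}^T)$. Lemma 2.5, with $z=1$ and $z=p$, shows that the children of a node of weight $w$ have weights $w'$ with
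$$\sum w'\le\tau w,\qquad\sum(w')^p\le\Phi(p)\sum_j\tau_j^p\,w^p=w^p.$$
Thus Lemma 2.6 applies. The nodes at depth $\ell$ add up to $(-\mathcal T)^\ell(Y_0)$, so the sum of all nodes converges absolutely to $Y$.

Write $Y=Y'+Y''$, where $Y'$ collects the nodes of weight greater than $\epsilon$. By Lemma 2.6(2),
$$\operatorname{rank}Y'\le\frac{\mu\epsilon^{-p}}{1-\tau^p}.$$
Among the remaining nodes, consider those that are roots or have a parent of weight greater than $\epsilon$. They form an antichain, so their total weight is at most $\epsilon^{1-p}\mu$. All other remaining nodes descend from them. Hence the nuclear norm of $Y''$ is at most $\epsilon^{1-p}\mu/(1-\tau)$, and
$$\operatorname{rk}_\epsilon(Y'')\le\frac{\mu\epsilon^{-p}}{1-\tau}.$$
The claim follows from $\operatorname{rk}_\epsilon(Y)\le\operatorname{rank}Y'+\operatorname{rk}_\epsilon(Y'')$ and $\tau\le\tau^p$. ∎

**Remark 2.8.** Suppose that $C$ has rank $k$, and that $A$ and $M_j$ satisfy (1.2) but have no further structure. The same proof applies directly to (1.1), with $Y=X$ and $R=C$. Thus the right-hand side of (2.2) bounds $\operatorname{rk}_{\epsilon\|X\|}(X)$. Theorem 3.3(1) below shows that the order $k\epsilon^{-p}$ is sharp for this low-rank problem too.

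## 3. Equations attaining the bound

To attain (2.2), every node of the forest must split in an almost extremal way, and different nodes must not cancel or overlap. Tensor products arrange this. Such products are familiar from the Volterra series of bilinear systems; see, e.g., [2]. We show that a diagonal $A$ and weighted shifts $M_j$ are enough to produce them.

### 3.1. Tensor powers from weighted shifts

Fix $K\in\mathcal K$, with points $x_1,\dots,x_q$, and an integer $L\ge1$. Consider the alphabet
$$\Sigma=\{1,\dots,q\}\times\big\{\eta\in\{\pm1\}^s:\eta_1=1\big\},\qquad Q:=|\Sigma|=2^{s-1}q.$$
For a letter $a=(i,\eta)$, write $x(a)=x_i$ and $\eta_j(a)=\eta_j$.

We index rows and columns by pairs $(\omega,t)$, with $\omega=(\omega_1,\dots,\omega_L)\in\Sigma^L$ and $0\le t\le L$. The pairs are listed word by word, with $t$ increasing within each word. We call $t$ the *level*. Define
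$$Ae_{\omega,0}=e_{\omega,0},\qquad Ae_{\omega,t}=x(\omega_t)\,e_{\omega,t}\quad(t\ge1),$$
$$M_je_{\omega,t-1}=\sqrt{2\tau_jx(\omega_t)}\;\eta_j(\omega_t)\,e_{\omega,t}\quad(1\le t\le L),\qquad M_je_{\omega,L}=0,$$
$$C=2vv^T,\qquad v=Q^{-L/2}\sum_\omega e_{\omega,0}.$$

The matrix $A$ is diagonal, and each $M_j$ is supported on the first subdiagonal. The diagonal matrix $M_jM_j^T$ vanishes on level $0$ and agrees with $2\tau_jA$ on the other levels. Hence (1.2) holds.

Let $\gamma_1,\dots,\gamma_d$ be the nonzero numbers $\tau_j\lambda_i(K)$, listed with multiplicity.

**Lemma 3.1.** *Let $X_0$ solve (1.1) with these data. Its nonzero singular values, with multiplicity, are the products*
$$\gamma_{i_1}\cdots\gamma_{i_t},\qquad0\le t\le L,\quad(i_1,\dots,i_t)\in\{1,\dots,d\}^t.$$
*In particular, $\|X_0\|=1$.*

*Proof.* Define the $Q\times Q$ matrix
$$\Gamma(a,a')=\frac1Q\,h\big(x(a),x(a')\big)\sum_j\tau_j\eta_j(a)\eta_j(a').$$
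The coordinate functions $\eta_j$ are orthogonal on the set of admissible sign vectors. Hence $\Gamma$ is the Kronecker product of $K$ and a positive semidefinite matrix with nonzero eigenvalues $\tau_1,\dots,\tau_s$. Its nonzero eigenvalues are $\gamma_1,\dots,\gamma_d$.

Read (1.1) entrywise at $\big((\omega,t),(\omega',t')\big)$. If $t=0$ or $t'=0$, the terms containing $M_j$ vanish. The corresponding entry of $X_0$ is then $Q^{-L}$ if $t=t'=0$, and zero otherwise. If $t,t'\ge1$, the equation reads
$$X_0\big((\omega,t),(\omega',t')\big)=-Q\,\Gamma(\omega_t,\omega'_{t'})\,X_0\big((\omega,t-1),(\omega',t'-1)\big).$$
Thus $X_0$ does not couple different levels. Its block on level $t$ is
$$(-1)^t\,\Gamma^{\otimes t}\otimes P^{\otimes(L-t)},\qquad P=\tfrac1Q\mathbf 1\mathbf 1^T.$$
Since $P$ is an orthogonal projection of rank one, the claim follows. ∎

### 3.2. The lower bound

**Lemma 3.2.** *There is $c>0$, depending only on $\kappa$ and the $\tau_j$, such that for every $\delta\in(0,1)$ one can choose $K$ and $L$ with $\operatorname{rk}_\delta(X_0)\ge c\,\delta^{-p}$.*

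*Proof.* Choose $L$ with $\tau^L\le\delta$. By (1.5), we can then choose $K$ so that
$$2^{-1/L}\le\psi:=\sum_i\gamma_i^p\le1.$$
For every choice of $K$, we have $\gamma_i\le\tau$ and
$$\sum_i\gamma_i^{p/2}\le G:=\Phi(p/2)\sum_j\tau_j^{p/2}.$$

Consider the tree of finite words in $\{1,\dots,d\}$. Give each word the weight $w$ equal to the product of the corresponding $\gamma_i$. Call a word *heavy* if $w>\delta$. Heavy words have length less than $L$, so by Lemma 3.1 their number is $\operatorname{rk}_\delta(X_0)$.

Let $\mathcal B$ be the set of words that are not heavy but have a heavy parent. Draw independent letters with probabilities $\gamma_i^p/\psi$. The resulting infinite word has exactly one prefix in $\mathcal B$, and this prefix has length at most $L$. Hence $\sum_{\mathcal B}w^p\psi^{-\mathrm{length}}=1$, and
$$\frac12\le\psi^L\le\sum_{\mathcal B}w^p\le\delta^{p/2}\sum_{\mathcal B}w^{p/2}\le G\,\delta^{p/2}\sum_{\rm heavy}w^{p/2}.$$

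Let $n_i$ be the number of words with weight in $(\delta\tau^{-i},\delta\tau^{-i-1}]$. Then
$$\frac12\le G\,\delta^p\sum_{i\ge0}n_i\,\tau^{-(i+1)p/2}.$$
Lemma 2.6 gives $n_i\le\delta^{-p}\tau^{ip}$. The terms with $i\ge i_0$ therefore contribute at most $G\tau^{(i_0-1)p/2}/(1-\tau^{p/2})$ to the right-hand side. Fix $i_0$, independently of $\delta$, so that this is at most $1/4$. The other terms give
$$\sum_{i<i_0}n_i\ge\frac{\tau^{i_0p/2}}{4G}\,\delta^{-p}.\qquad∎$$

**Theorem 3.3.** *Fix $\kappa>1$ and $\tau_j>0$ with $\tau<1$, and let $p$ be given by (1.5). There are $c,\epsilon_0>0$, depending only on these parameters, such that the following holds for $0<\epsilon<\epsilon_0$.*

1. *For every $r\ge1$ there is an equation satisfying (1.2), with $A$ diagonal, each $M_j$ supported on the first subdiagonal, and $C\succeq0$ of rank $r$, such that $\operatorname{qs}_\epsilon(X)\ge c\,r\,\epsilon^{-p}$.*
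2. *There is an equation satisfying (1.2), with $A$ diagonal, each $M_j$ of quasiseparable rank one, and $C=I$, such that $\operatorname{qs}_\epsilon(X)\ge c\,\epsilon^{-p}$.*

*In both cases the bound holds for the central block, and the dimension depends on $\epsilon$.*

*Proof.* Start from the data of Section 3.1. Put $H=\frac12\begin{bmatrix}I_r&I_r\\I_r&I_r\end{bmatrix}$, and take
$$\widehat A=I_{2r}\otimes A,\qquad\widehat M_j=I_{2r}\otimes M_j,\qquad\widehat C=H\otimes C.$$
The solution is $\widehat X=H\otimes X_0$. It has norm one, and its central block is $\frac12I_r\otimes X_0$. Lemma 3.2 with $\delta=2\epsilon$ proves the first claim.

For the second claim take $r=1$. Then $\widehat C=2\hat v\hat v^T$, where $\hat v$ is a unit vector supported on level $0$. Append one index and set
$$\widetilde A=\widehat A\oplus1,\qquad\widetilde M_1=\begin{bmatrix}\widehat M_1&\sqrt{2\tau_1}\,\hat v\\0&0\end{bmatrix},\qquad\widetilde M_j=\widehat M_j\oplus0\quad(j>1).$$
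Each $\widetilde M_j$ has quasiseparable rank one. Condition (1.2) still holds, because
$$\widehat M_1\widehat M_1^T+2\tau_1\hat v\hat v^T\preceq2\tau_1\widehat A.$$

Substitution shows that the solution with right-hand side $I$ is $\widetilde X=X'\oplus\frac12$, where
$$\widehat AX'+X'\widehat A+\sum_j\widehat M_jX'\widehat M_j^T=I-\frac{\tau_1}2\widehat C.$$
The operator on the left is invertible and maps diagonal matrices to diagonal matrices. Hence $X'$ is a diagonal matrix minus $\frac{\tau_1}2\widehat X$. The central block of $\widetilde X$ therefore contains $-\frac{\tau_1}4X_0$.

By (2.1), $\|\widetilde X\|\le1/(2-2\tau)$. Lemma 3.2 with $\delta=2\epsilon/(\tau_1(1-\tau))$ completes the proof. ∎

In the first construction we may take $k=r+2s$. Theorems 2.7 and 3.3 thus show that, for every $k\ge2s+1$ and $\epsilon<\epsilon_0$, the largest value of $\operatorname{qs}_\epsilon(X)$ under (1.2) is $\Theta(k\epsilon^{-p})$.

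**Example 3.4.** Take $s=r=1$, $\tau=1/2$, and the points $x_1=1$, $x_2=9$. The eigenvalues of $K$ are $0.8$ and $0.2$, so $\gamma_1=0.4$ and $\gamma_2=0.1$. For $L=11$, the first construction has size $n=49152$. Its central block has $4095$ nonzero singular values, the smallest being $5\cdot10^{-12}$. At the threshold $10^{-12}$ used in the experiments of [8], its rank is therefore $4095$. An estimate of the form in Theorem 2.2, with the same $\kappa=9$ and $k=3$, would allow at most $33$.

The next result relates the ranks to the dimension.

**Corollary 3.5.** *Let $s=1$, $\tau\in(0,1)$ and $\delta>0$. There is $\kappa$ such that, for infinitely many $n$, some equation satisfying (1.2), with $A$ diagonal, $M_1$ a weighted shift and $C$ of rank one, has*
$$\operatorname{qs}_\epsilon(X)\ge\frac n{2\log_2n}\qquad\text{for }\epsilon=n^{-1-\delta}.$$

*Proof.* Choose $q\ge2$ with $q^\delta\ge2/\tau$. Since $h(x,y)\to0$ as $y/x\to\infty$, we can choose $q$ points with $K\succeq I/(2q)$; this fixes $\kappa$. Then $\gamma_i\ge q^{-1-\delta}$ for $i=1,\dots,q$.

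The first construction with $r=1$ has size $n=2(L+1)q^L$. Its central block has at least $q^L$ singular values no smaller than $\frac12q^{-(1+\delta)L}$, which exceeds $n^{-1-\delta}$. Finally, $L+1\le\log_2n$. ∎

**Remark 3.6.** The condition $\tau<1$ cannot be replaced by a bound on the spectral radius of $\mathcal L^{-1}\mathcal M$. This operator is nilpotent in our construction, and Lemma 3.1 remains valid for $\tau=1$. With $s=q=r=1$ and $\tau=1$, all $n/2$ singular values of the central block equal $\|X\|/2$, although the spectral radius is zero.

## 4. A reaction-diffusion equation

The matrices of Section 3 were designed to be extremal. We now show that algebraic decay also occurs for almost all sign patterns in the model problem (1.4).

Fix $\alpha>2$ and $0<\theta^2<2\alpha-4$. Condition (1.2) holds with $\kappa=(\alpha+2)/(\alpha-2)$ and $\tau=\theta^2/(2\alpha-4)$. By Theorem 2.7, the central block satisfies $\sigma_r(Y)=O(r^{-1/p})\|X\|$ for every choice of signs. To obtain a lower bound, we first study a limiting operator. All constants in this section depend only on $\alpha$ and $\theta$.

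### 4.1. The limiting operator

Let $\Omega=\{\pm1\}^{\mathbb Z}$ carry the uniform product measure, and let $(T\eta)_i=\eta_{i+1}$. For bounded functions on $\Omega\times\Omega$, define
$$(\mathcal Rf)(\eta,\eta')=\frac1{2\alpha}\Big[\sum_{\pm}\big(f(T^{\pm1}\eta,\eta')+f(\eta,T^{\pm1}\eta')\big)-\theta^2\eta_0\eta'_0\,f(\eta,\eta')\Big].$$
In the supremum norm, $\|\mathcal R\|\le\rho:=(4+\theta^2)/(2\alpha)<1$. Put
$$f=\frac1{2\alpha}\sum_{m\ge0}\mathcal R^m1,\qquad f_R=\frac1{2\alpha}\sum_{m=0}^R\mathcal R^m1,\qquad b=\frac1{2\alpha(1-\rho)}.$$
Then $|f-f_R|\le b\rho^R$, and $f_R$ depends only on the coordinates of $\eta$ and $\eta'$ in $[-R,R]$.

Let $\mathcal X$ be the integral operator on $L^2(\Omega)$ with kernel $f$. Let $U\psi=\psi\circ T$, let $D$ be multiplication by $\eta_0$, and put $W=U+U^{-1}$ and $\mathcal A=\alpha I-W$. The identity $f-\mathcal Rf=1/(2\alpha)$ becomes

$$\mathcal A\mathcal X+\mathcal X\mathcal A+\theta^2D\mathcal XD=1\otimes1.\tag{4.1}$$

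The operators $U$ and $D$ generate a copy of the lamplighter group. Its well-known exponential growth motivates the following argument.

**Lemma 4.1.** *There are $c_*,\beta>0$ such that $\sigma_r(\mathcal X)\ge c_*r^{-\beta}$ for all $r\ge1$.*

*Proof.* *Step 1: removing the signs.* By (4.1), $\mathcal X=\sum_{\ell\ge0}(-1)^\ell Z_\ell$, where
$$Z_0=c_0\,1\otimes1,\quad c_0=\frac1{2\alpha-4},\qquad Z_{\ell+1}=\theta^2\int_0^\infty e^{-t\mathcal A}DZ_\ell De^{-t\mathcal A}\,dt.$$
Each $Z_\ell$ is positive semidefinite, with norm at most $c_0\tau^\ell$. The unitary operator $(V\psi)(\eta)=\psi(-\eta)$ fixes $1$, commutes with $\mathcal A$, and anticommutes with $D$. Hence $VZ_\ell=(-1)^\ell Z_\ell$ and $V\mathcal X=\sum_\ell Z_\ell$. It follows that
$$\sigma_r(\mathcal X)\ge\lambda_r(Z_L)\qquad\text{for all }r,L.\tag{4.2}$$

*Step 2: selecting two branches.* Let $\varphi\ge0$ be smooth, with compact support in $(0,1/100)$ and integral one. For $u=1,2$, integration by parts gives
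$$F_u:=W^u\int\varphi(t)e^{tW}dt=\int g_u(t)e^{-t\mathcal A}dt,\qquad g_u(t)=(-1)^u\varphi^{(u)}(t)e^{\alpha t}.$$
For $Z\succeq0$, applying Cauchy–Schwarz to $\|Z^{1/2}F_u\psi\|$ shows that
$$F_uZF_u\preceq\|g_u\|_{L^2}^2\int_0^\infty e^{-t\mathcal A}Ze^{-t\mathcal A}dt.$$
Choose $c_1\in(0,1)$ with $c_1\big(\|g_1\|_{L^2}^2+\|g_2\|_{L^2}^2\big)\le\theta^2$. By induction,
$$Z_L\succeq c_0c_1^L\sum_{\mathbf u\in\{1,2\}^L}\psi_{\mathbf u}\otimes\psi_{\mathbf u},\qquad\psi_{\mathbf u}:=F_{u_1}DF_{u_2}D\cdots F_{u_L}D\,1.\tag{4.3}$$

*Step 3: expanding in paths.* We have $F_u=\sum_{d\in\mathbb Z}a_u(d)U^d$, where the $a_u(d)$ are the Laurent coefficients of
$$\hat a_u(z)=(z+z^{-1})^u\int\varphi(t)e^{t(z+z^{-1})}dt.$$
These coefficients are nonnegative, and
$$a_u(u)\ge1,\qquad\hat a_u(1)\le\hat a_u(4)\le(17/4)^ue^{17/400}.$$
Since $U^dDU^{-d}$ is multiplication by $\eta_d$,
$$\psi_{\mathbf u}=\sum_{d_1,\dots,d_L}\Big(\prod_{i=1}^La_{u_i}(d_i)\Big)\eta_{y_1}\cdots\eta_{y_L},\qquad y_i=d_1+\dots+d_i.$$
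We regard $(y_1,\dots,y_L)$ as a path, whose weight is the product in parentheses.

Let $L$ be even, and put $m=3L/2$. Let $\mathcal U$ be the set of $\mathbf u\in\{1,2\}^L$ whose entries sum to $m$. Its cardinality is $N=\binom L{L/2}\ge2^L/(L+1)$. The monomials
$$\chi_{\mathbf v}=\prod_{i=1}^L\eta_{v_1+\dots+v_i},\qquad\mathbf v\in\mathcal U,$$
are orthonormal. Consider the $N\times N$ matrix $B_{\mathbf v\mathbf u}=\langle\chi_{\mathbf v},\psi_{\mathbf u}\rangle$. Its entries are nonnegative. The path with $d_i=u_i$ shows that $B_{\mathbf u\mathbf u}\ge1$.

A path contributes to at most one entry in a given column of $B$. Every $\chi_{\mathbf v}$ contains the factor $\eta_m$, so a contributing path has $y_i=m$ for some $i$. Bounding the indicator of $y_i=m$ by $4^{y_i-m}$, we obtain
$$\sum_{\mathbf v}B_{\mathbf v\mathbf u}\le\sum_{i=1}^L4^{-m}\prod_{l\le i}\hat a_{u_l}(4)\prod_{l>i}\hat a_{u_l}(1)\le L\Big[\Big(\frac{17}{16}\Big)^{3/2}e^{17/400}\Big]^L\le L\,(1.15)^L.$$
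Consequently $\|B\|_F^2\le NL^2(1.15)^{2L}$.

*Step 4: counting singular values.* Put $r_L=\operatorname{rk}_{1/2}(B)$. Then
$$N\le\operatorname{tr}B\le\sum_i\sigma_i(B)\le\frac N2+\sqrt{r_L}\,\|B\|_F.$$
Since $2/1.15^2>3/2$, this gives
$$r_L\ge\frac{(3/2)^L}{4L^2(L+1)}.$$
By (4.3), the compression of $Z_L$ to the span of the $\chi_{\mathbf v}$ dominates $c_0c_1^LBB^T$. Together with (4.2), this yields $\sigma_r(\mathcal X)\ge c_0c_1^L/4$ for $r\le r_L$.

Because $\log(3/2)>1/3$, every $r\ge1$ satisfies $r\le r_L$ for some even $L\le3\log r+O(1)$. The claim follows with $\beta=3\log(1/c_1)$. ∎

### 4.2. Finite grids

**Theorem 4.2.** *Fix $\alpha>2$ and $0<\theta^2<2\alpha-4$, and let $\eta_1,\dots,\eta_n$ be independent uniform signs. There are $c,\beta>0$ such that, with probability tending to one as $n\to\infty$, the central block $Y$ of the solution of (1.4) satisfies*
$$\sigma_r(Y)\ge c\,r^{-\beta}\|X\|\qquad\text{for all }1\le r\le n^c.$$

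*Proof.* Put $W_n=\operatorname{trid}(1,0,1)$. The solution has the expansion
$$X=\frac1{2\alpha}\sum_{m\ge0}\mathcal R_n^m(\mathbf 1\mathbf 1^T),\qquad\mathcal R_n(Z)=\frac{W_nZ+ZW_n-MZM}{2\alpha}.\tag{4.4}$$
The map $\mathcal R_n$ has norm at most $\rho$, for both the spectral norm and the entrywise maximum norm. In particular, $\|X\|\le bn$.

Extend the signs to a sequence $\eta\in\Omega$. If $R<i,j\le n-R$, the $(i,j)$ entries of the terms with $m\le R$ are unaffected by the boundary. Hence
$$|X_{ij}-f_R(T^i\eta,T^j\eta)|\le b\rho^R.\tag{4.5}$$

Take $R=\lfloor(\log_2n)/6\rfloor$. There are $P=2^{2R+1}\le2n^{1/3}$ possible patterns $(\eta_{i-R},\dots,\eta_{i+R})$. Fix a pattern and one half of the index set, and count the occurrences centered in that half with $R<i\le n-R$. This count has mean $(1+o(1))\,n/(2P)$. Its variance is at most $4R+1$ times its mean, because disjoint windows are independent.

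By Chebyshev's inequality and a union bound, every pattern occurs at least $g=\lceil n/(4P)\rceil$ times in each half, except with probability $O(RP^2/n)=o(1)$. On this event, select $g$ rows and $g$ columns of $Y$ for each pattern.

Let $F$ be the $P\times P$ table of values of $f_R$. By (4.5), the selected submatrix differs, after reordering, from $F\otimes\mathbf 1_g\mathbf 1_g^T$ by at most $gPb\rho^R$ in norm. The integral operator with kernel $f_R$ has nonzero singular values $\sigma_r(F)/P$, and it lies within $b\rho^R$ of $\mathcal X$. Lemma 4.1 therefore gives
$$\sigma_r(Y)\ge gP\,\big(c_*r^{-\beta}-2b\rho^R\big).$$

We have $gP\ge n/4$ and $\rho^R=O(n^{-c_2})$ for some $c_2>0$. Choose $c>0$ with $c\beta<c_2$ and $c\le c_*/(8b)$. For large $n$ and all $r\le n^c$,
$$\sigma_r(Y)\ge\frac{nc_*}8\,r^{-\beta}\ge c\,r^{-\beta}\|X\|.\qquad∎$$

**Remark 4.3.** Replace $\mathbf 1\mathbf 1^T$ in (1.4) by a matrix of bandwidth $k_C$. The $m$th term of (4.4) then has bandwidth at most $k_C+m$, and the right-hand side has norm at most $4\alpha\|X\|$. It follows that $\operatorname{qs}_\epsilon(X)\le k_C+O(\log(2/\epsilon))$ for $0<\epsilon<1$. Thus the same operator gives logarithmic ranks for every banded right-hand side, and algebraic ranks for a right-hand side of rank one.

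## 5. Final remarks

We have determined how far the rank estimates of [8] extend to generalized Lyapunov equations satisfying (1.2). The bounds remain independent of $n$ and linear in the quasiseparable ranks of the data. However, the factor $\log(1/\epsilon)$ must be replaced by $\epsilon^{-p}$, with $p$ given by (1.5). The lower bounds concern the solution itself, so they apply to every method that returns a quasiseparable or HODLR approximation in the given ordering.

Two questions remain. We have characterized $p$ and found its behavior in two limits, but we have no closed formula for it. Also, the exponent $\beta$ in Theorem 4.2 is not claimed to be optimal, and the exact decay rate for the random model (1.4) is left open.
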